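# The Inclusion Problem for Defeasible Logics

Claude

*Autonomous unpublished manuscript*

**Abstract**

One defeasible logic is included in another if, on every theory, the second proves whatever the first proves. The known inclusion theorems compare short lists of logics. We consider all logics whose inference rules are first-order conditions on the rules for and against a literal, over finite propositional theories. Suppose the conditions use two rule variables, as the usual ones do, and failure is given by Kunen's semantics or the well-founded semantics. Then every false inclusion has a counterexample of exponential size, and inclusion is coNEXPTIME-complete. With three variables, or with the sceptical stable semantics, inclusion is undecidable. For an infinite family built from the usual rules for defeat and support, we also give an explicit necessary and sufficient criterion, under both Kunen's and the well-founded semantics, that can be tested in quadratic time.

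## Introduction

The designer of a defeasible logic has several choices to make. Ambiguity may be blocked or propagated, rules may compete alone or in teams, and circular reasoning may or may not count as failure. Antoniou, Billington, Governatori and Maher (2000) organized these choices in a framework where a logic is a meta-program together with a semantics for negation.

Such freedom is useful only if the resulting logics can be compared. This is delicate, because a logic that proves more literals also activates more attacks, and so may lose other conclusions. The main theorem of (Antoniou et al. 2000), Theorem 9, compares five tags:

$$+\Delta \subset +\partial_{a,ntd} \subset +\partial_a \subset +\partial \subset +\Sigma .$$

This chain was developed in (Billington et al. 2010), and Governatori and Maher (2017) determined the inclusions among nine tags under Kunen's semantics. Further logics are compared in (Maher 2014; Maher et al. 2020). In all of this work a new logic needs a new proof. We know of no general decision procedure.

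In this paper the logics become the input to the problem. We allow any finite set of mutually recursive tags, each defined by a first-order condition on the rules for a literal and its complement. Theories are finite and propositional. There are three main results.

- For conditions with two variables, under Kunen's or the well-founded semantics, inclusion is decidable and coNEXPTIME-complete (Theorems 3 and 4).
- It becomes undecidable with a third variable, or with the sceptical stable semantics (Theorem 5).
- For *standard* tags, an infinite family that contains the nine above, inclusion under the first two semantics is a letter-by-letter comparison of two words (Theorem 7). Under Kunen's semantics this identifies all the standard tags in each gap of the chain. Two of the gaps contain a copy of every countable partial order.

The next section defines the logics. We then develop the decision procedure and its limits, and finally turn to the standard tags.

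## Defeasible Logics

### Theories and Conditions

A *theory* $D=(F,R,>)$ over a finite set of atoms has a set $F$ of literals, the facts, a finite set $R$ of labelled rules, and an acyclic relation $>$ on $R$. A rule has a finite set of literals as antecedents and a literal as head. It is strict ($\to$), defeasible ($\Rightarrow$) or a defeater ($\leadsto$). Rules of the first two sorts are *supportive*. The complement of $q$ is ${\sim}q$, and the *conflict at* $q$ is the set of rules with head $q$ or ${\sim}q$.

A *logic* has a finite set of tags, a *condition* for each tag, and one of the semantics defined below. A condition is a sentence about a literal $q$, with variables ranging over the conflict at $q$. It is built with $\wedge,\vee,\neg,\exists$ from:

- the pure formulas $x=y$, $x>y$, $\mathit{strict}(x)$, $\mathit{defeater}(x)$, $\mathit{fact}(q)$, $\mathit{fact}({\sim}q)$ and $\mathit{for}(x)$, the last meaning that $x$ has head $q$;
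- the tagged formulas $\tau(q)$, $\tau({\sim}q)$ and $\tau[x]$, the last meaning that every antecedent of $x$ holds with tag $\tau$.

The *width* of a logic is the largest number of distinct variables in one of its conditions. Variables may be reused.

### Forms of Failure

A logic abbreviates a meta-program with a predicate for each tag and an auxiliary predicate, called under `not`, for each negated subformula (Lloyd and Topor 1984). We state the usual semantics of this program with the auxiliary predicates replaced by the formulas they name.

An *item* is a pair $(\tau,q)$ of a tag and a literal. An *interpretation* maps items to $\{0,\frac12,1\}$. We write $\le$ for the pointwise order, and $N\sqsubseteq N'$ if $N'$ agrees with $N$ wherever $N$ is not $\frac12$. Conjunction and $\tau[x]$ are evaluated as minima, disjunction and $\exists$ as maxima, and negation as $v\mapsto 1-v$. An empty minimum is 1 and an empty maximum is 0.

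Let $\Phi(J,N)(\tau,q)$ be the value at $q$ of the condition of $\tau$, where tagged formulas outside all negations are read in $J$ and the others are read in $N$. Two properties are immediate.

- **(M1)** $\Phi$ is $\sqsubseteq$-monotone in both arguments.
- **(M2)** For fixed $N$ and $\theta\in\{\frac12,1\}$, the set of items where $\Phi(J,N)\ge\theta$ is a monotone function of the set where $J\ge\theta$.

By (M2), the map $J\mapsto\Phi(J,N)$ has a $\le$-least fixpoint $\Psi(N)$. It is reached by iterating from the constant 0, and it lies below every $J$ with $\Phi(J,N)\le J$. By (M1), $\Psi$ is $\sqsubseteq$-monotone.

Under *Kunen's semantics* the *model* is the $\sqsubseteq$-least solution of $\Phi(M,M)=M$ (Fitting 1985; Kunen 1987). Under the *well-founded semantics* it is the $\sqsubseteq$-least solution of $\Psi(M)=M$ (Przymusinski 1990). In both cases we conclude $+\tau q$ if $M(\tau,q)=1$, and $-\tau q$ if $M(\tau,q)=0$. The *stable models* are the two-valued fixpoints of $\Psi$, and the *sceptical stable semantics* draws the conclusions common to all of them. The separation of a defeasible logic into a program and a semantics is due to Maher and Governatori (1999).

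We write $+\tau\subseteq+\tau'$ if, for every theory and literal $q$, the conclusion $+\tau q$ implies $+\tau'q$, and similarly for negative tags. The *inclusion problem* is to decide whether $+\tau\subseteq+\tau'$, given two logics and a tag of each.

### Standard Tags

The tag $\Delta$ has the condition
$$\mathit{fact}(q)\vee\exists x\,(\mathit{for}(x)\wedge\mathit{strict}(x)\wedge\Delta[x]).$$
For tags $\tau$ and $\rho$, put
$$\mathit{pro}(x)=\mathit{for}(x)\wedge\neg\mathit{defeater}(x)\wedge\tau[x],\qquad \mathit{con}(y)=\neg\mathit{for}(y)\wedge\rho[y].$$
We say that $\tau$ has *kind* $\mathsf I$, $\mathsf T$, $\mathsf S$ or $\mathsf U$ if it has the corresponding condition below.

$$\begin{aligned}
\mathsf I:\quad&\Delta(q)\vee\big(\neg\Delta({\sim}q)\wedge\exists x\,(\mathit{pro}(x)\wedge\neg\exists y\,(\mathit{con}(y)\wedge\neg\,x>y))\big)\\
\mathsf T:\quad&\Delta(q)\vee\big(\neg\Delta({\sim}q)\wedge\exists x\,\mathit{pro}(x)\wedge\neg\exists y\,(\mathit{con}(y)\wedge\neg\exists x\,(\mathit{pro}(x)\wedge x>y))\big)\\
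\mathsf S:\quad&\Delta(q)\vee\exists x\,(\mathit{pro}(x)\wedge\neg\exists y\,(\mathit{con}(y)\wedge y>x))\\
\mathsf U:\quad&\Delta(q)\vee\exists x\,\mathit{pro}(x)
\end{aligned}$$

These are the clauses of (Antoniou et al. 2000) for individual defeat, team defeat, support, and support that ignores priorities. In the first three cases $\rho$, the tag by which attackers are judged, is the *opponent* of $\tau$. It may be $\tau$ itself.

A logic is *standard* if it consists of $\Delta$ and tags of these four kinds. We count $\Delta$ as a fifth kind. Standard logics have width at most two.

## Deciding Inclusion

We show that a counterexample can be shrunk, first in its number of atoms and then in its number of rules. Until Theorem 5 the semantics is either Kunen's or the well-founded one.

### Ranks

We need a description of the model that can be checked one conflict at a time. The following is a variant of the level mappings of (Hitzler and Wendt 2005).

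Let $h$ assign a natural number, its *rank*, to each item. For an item $e$, let $N_{<e}$ agree with $N$ on items of rank less than $h(e)$ and be $\frac12$ elsewhere. Define $N_{\le e}$ in the same way using ranks at most $h(e)$. Let $N^0_{<e}$ agree with $N$ on items of rank less than $h(e)$ and be 0 elsewhere.

Under Kunen's semantics, $h$ *certifies* $N$ if $\Phi(N_{<e},N_{<e})(e)=N(e)$ whenever $N(e)\ne\frac12$. Under the well-founded semantics, $h$ *certifies* $N$ if

$$\begin{aligned}
\Phi(N_{<e},N_{<e})(e)&=1&&\text{when }N(e)=1,\\
\Phi(N_{\le e},N_{<e})(e)&=0&&\text{when }N(e)=0,\\
\Phi(N^0_{<e},N)(e)&=\tfrac12&&\text{when }N(e)=\tfrac12.
\end{aligned}$$

**Lemma 1** *An interpretation $N$ is the model iff $\Phi(N,N)=N$ and some $h$ certifies $N$.*

*Proof.* Let $M$ be the model. Under Kunen's semantics, $M$ is certified by ranking the items by the stage at which they are decided, with the undecided items last. Conversely, a certified fixpoint $N$ satisfies $M\sqsubseteq N$ by leastness, and $N\sqsubseteq M$ by (M1) and induction on rank.

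Now take the well-founded semantics. Let $M_0$ be constantly $\frac12$ and $M_{k+1}=\Psi(M_k)$. We assign increasing ranks as follows, for $k=0,1,\dots$ in turn. First come the items that newly have value 1 in $M_{k+1}$, in the order in which the iteration computing $\Psi(M_k)$ raises them to 1. Then come the items that newly have value 0, all with one rank. After all the stages come the undecided items, in the order in which the iteration computing $\Psi(M)$ raises them to $\frac12$. The first and third equations follow from (M1) and (M2). The second follows from (M1), since $\Phi(M_{k+1},M_k)(e)=0$, $M_{k+1}\sqsubseteq M_{\le e}$ and $M_k\sqsubseteq M_{<e}$.

Conversely, let $N$ be a certified fixpoint and put $J=\Psi(N)$, so that $J\le N$. We prove $J(e)=N(e)$ by induction on rank. If $N(e)=1$, then $N_{<e}\sqsubseteq J$, and so $J(e)=\Phi(J,N)(e)=1$. If $N(e)=\frac12$, then $N^0_{<e}\le J$, and so $J(e)\ge\frac12$. Hence $\Psi(N)=N$ and $M\sqsubseteq N$.

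Finally we show by induction on $k$ that $M$ agrees with $N$ on the items of rank $k$ that $N$ decides. For value 1, use $N_{<e}\sqsubseteq M$ and (M1). Let $Z$ be the set of items of rank $k$ with value 0 in $N$, and let $J'$ be $M$ with the items of $Z$ set to 0. For $e\in Z$ we have $N_{\le e}\sqsubseteq J'$, so $\Phi(J',M)(e)=0$. Also $\Phi(J',M)\le\Phi(M,M)=M$. Thus $\Phi(J',M)\le J'$, and $M=\Psi(M)\le J'$. ∎

Certificates restrict to any set of items whose conditions read only items of that set. Existing values are therefore unchanged when we add tags, or add new atoms with rules for them.

### Reducing a Conflict

The next lemma adapts the small model constructions for two-variable logic over ordered domains (Otto 2001; Zeume and Harwath 2016).

**Lemma 2** *Suppose that a finite structure, with unary predicates and an acyclic relation $>$, satisfies a two-variable sentence of length $m$. Then the sentence holds on a subset of size $2^{O(m)}$, with the inherited unary predicates and some acyclic relation.*

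*Proof.* Each existential subformula has at most one free variable. The *colour* of an element records which unary predicates and existential subformulas of the sentence are true of it. There are at most $2^m$ colours. For each element choose at most $m$ *witnesses*, one for each existential subformula true of it. Extend $>$ to a linear order.

Let $W_0$ contain the $m$ highest and $m$ lowest elements of each colour, or all of them if there are too few. Obtain $W_1$ by adding to $W_0$ the witnesses of its elements, and $W_2$ from $W_1$ in the same way. Then $|W_2|\le 2m(m+1)^2\,2^m$.

Suppose that $a\in W_2\setminus W_1$ has a witness $b\notin W_2$. Then $W_0$ has $m$ elements of the colour of $b$ on the same side of $a$ as $b$. Choose one, $b'$, that is neither a witness of $a$ nor already chosen for $a$. Relate $a$ and $b'$ as $a$ and $b$ were related, and use $b'$ as the witness. Do this for all such $a$ and $b$. No pair is altered twice. No pair of an element and one of its witnesses is disturbed, because the witnesses of $W_0$ lie in $W_1$. The new relation is contained in the linear order, so it is acyclic.

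Every pair in the new structure on $W_2$ has the same colours and the same relation (including equality) as some old pair. By induction on existential subformulas, each element satisfies the same ones as before. Indeed, a true one keeps a witness. If a false one gained a witness, the matching old pair would show that it was true of an element of the same colour, which is impossible. ∎

### Small Counterexamples

**Theorem 3** *Consider two logics of width at most two and total length $n$, each with Kunen's or the well-founded semantics. For every theory $D$ and atom $p_0$ there are a theory $D'$ of size $2^{O(n^2)}$ and an atom $p'$ such that every tag has the same values on $p',\neg p'$ in $D'$ as on $p_0,\neg p_0$ in $D$.*

Merging atoms with equal values is not enough, since it can make a proof circular. We avoid this by the automata method for the $\mu$-calculus (Streett and Emerson 1989). Its combination with a separate one-step argument, here Lemma 2, follows the pattern of (Cîrstea, Kupke and Pattinson 2011; Hausmann and Schröder 2019). We use two published results:

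- A Büchi automaton with $k$ states has an equivalent deterministic parity automaton with $2^{O(k\log k)}$ states (Piterman 2007).
- The winner of a finite parity game has a winning strategy that depends only on the current position (Emerson and Jutla 1991).

*Proof.* Make the tags of the two logics disjoint. Let $M$ combine their models on $D$, and let $h$ combine their certificates. A *slot* is a tag together with a sign. Thus there are at most $2n$ slots, and an item is a pair $(i,p)$ of a slot and an atom. The *type* of $p$ is the map $i\mapsto M(i,p)$. An atom $a$ is a *child* of $p$ if it occurs in an antecedent of a rule in the conflict at $p$. For such $a$, let the letter $\ell(p,a)$ record, for all slots $i,j$, whether $h(i,p)$ is greater than, equal to or less than $h(j,a)$.

A *descent* in an infinite word $\ell_0\ell_1\cdots$ is a sequence of slots $i_k,i_{k+1},\dots$ such that $\ell_j$ records "greater" or "equal" for $(i_j,i_{j+1})$ for every $j\ge k$, and "greater" infinitely often. A Büchi automaton with $O(n)$ states can guess a descent. So the words without a descent are accepted by a deterministic parity automaton $\mathcal A$ with $2^{O(n\log n)}$ states.

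*A game.* Builder's positions are the pairs $(t,z)$ of a type occurring in $D$ and a state of $\mathcal A$. Builder chooses an atom $p$ of type $t$. Challenger chooses a child $a$ of $p$, and loses if there is none. The next position consists of the type of $a$ and the state reached from $z$ on $\ell(p,a)$. Builder wins an infinite play if $\mathcal A$ accepts. Play starts at $v_0$, the type of $p_0$ with the initial state.

Builder wins by choosing $p_0$ first, and afterwards always the child just chosen. A descent would then give a non-increasing sequence of natural numbers that decreases infinitely often. Hence Builder has a positional winning strategy $f$. Let $V$ be the set of Builder's positions reachable under $f$. Then $|V|\le2^{O(n\log n)}$. Write $va$ for the position that follows $v$ when Challenger chooses the child $a$ of $f(v)$.

*Reducing the atoms.* Define a theory $D_1$ with atoms $V$. For each $v$, copy the facts and rules for $f(v)$ and $\neg f(v)$, with the priorities among those rules. In the copy, replace $f(v)$ by $v$ in facts and heads, and replace each atom $a$ in an antecedent by $va$. Put $N(i,v)=M(i,f(v))$. Since $a$ and $f(va)$ have the same type, $\Phi(N,N)=N$ in $D_1$.

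To certify $N$, form a graph on the items of $D_1$. For each $v$, with $p=f(v)$, draw

- an inner edge from $(i,v)$ to $(j,v)$ if $h(i,p)\ge h(j,p)$;
- for each child $a$ of $p$, an outer edge from $(i,v)$ to $(j,va)$ if $h(i,p)\ge h(j,a)$.

Call an edge strict if its inequality is strict. No cycle contains a strict edge. This is clear for a cycle of inner edges. In any other cycle, absorb each run of inner edges into the next outer edge, by transitivity. Reaching the cycle from $v_0$ and going round it forever would then give a play that follows $f$ and has a descent.

Let $h'(e)$ be the largest number of strict edges on a path from $e$. Then $h'$ does not increase along edges, and it decreases along strict edges. So if the condition of $(i,f(v))$ in $D$ reads an item of smaller (or no greater) rank, the condition of $(i,v)$ in $D_1$ reads in its place an item of the same value and smaller (or no greater) rank. The certificate equations for the values 0 and 1 therefore carry over, by the monotonicity in (M1). In the equation for $\frac12$ the left side can only increase, and it is bounded by $\Phi(N,N)(e)=\frac12$. Thus $h'$ certifies $N$.

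*Reducing the rules.* For each $v$, the fixpoint and certificate conditions of its items are $O(n)$ equations. For every interpretation used in them, every tag $\tau$ and every $\theta\in\{\frac12,1\}$, introduce a unary predicate for the rules $x$ with $\tau[x]\ge\theta$ in that interpretation. Thresholds commute with minima and maxima. Moreover $\neg\psi\ge1$ iff $\psi\not\ge\frac12$, and $\neg\psi\ge\frac12$ iff $\psi\not\ge1$. The equations are thus equivalent to a classical two-variable sentence of length $O(n^2)$ about the conflict at $v$.

Apply Lemma 2 to each conflict, letting each retained rule keep its head, arrow and antecedents. The resulting theory $D'$ has size $2^{O(n^2)}$, and all the equations still hold for $N$ and $h'$. By Lemma 1, $N$ gives the models of both logics on $D'$. Take $p'=v_0$. ∎

### Complexity and Undecidability

The lower bounds use *markers*. Give $\pi_0$ the condition $\mathit{fact}(q)$, and give $\pi_{i+1}$ the condition $\exists x\,(\mathit{for}(x)\wedge\pi_i[x])$. These tags are not recursive, so they are two-valued on every theory. For a finite set $B$ of positive integers, let $a_B$ be a new fact. For each $i\in B$, add a separate chain of $i$ defeasible rules, each with one antecedent, from another new fact to $a_B$. For $i\ge1$, a rule $x$ whose only antecedent is $a_B$ then satisfies $\pi_i[x]$ iff $i\in B$. We say that such a rule is *marked* $B$.

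We also use three results that can be found in (Börger, Grädel and Gurevich 1997).

- Tiling the $2^k\times2^k$ torus, given a tile set with matching relations and the first $k$ tiles of a row, is NEXPTIME-complete.
- It is undecidable whether a tile set tiles some finite torus.
- Finite satisfiability is undecidable for $\forall\exists\forall$ sentences with unary predicates and one binary predicate.

**Theorem 4** *For logics of width at most two, each with Kunen's or the well-founded semantics, the inclusion problem is coNEXPTIME-complete. Hardness holds for either semantics alone.*

*Proof.* To refute an inclusion, guess a theory of the size given by Theorem 3 and compute the two models. At width two this takes time polynomial in the sizes of the theory and the logics.

For hardness, express an instance of the exponential tiling problem by a two-variable sentence $\psi$. It has unary predicates for the tiles and for the bits of the two coordinates. It says that some element is at the origin, that every element has a right and an upper neighbour and exactly one tile, that elements with equal coordinates have equal tiles, and that the initial and matching constraints hold. Equality and succession of coordinates are quantifier-free formulas of polynomial length. So $\psi$ has polynomial length, and it has a finite model iff the tiling exists.

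Obtain $\psi^\circ$ by replacing the $i$th unary predicate with $\pi_i[\cdot]$. Let $\partial$ have kind $\mathsf T$ and be its own opponent, and give $\tau$ the condition
$$\Delta(q)\vee(\partial(q)\wedge\psi^\circ).\tag{1}$$
If $+\tau q$ holds and $+\Delta q$ does not, the conflict at $q$ is a finite model of $\psi$. Conversely, given a finite model, take one defeasible rule for $q$ per element, marked with the predicates of that element. Then $+\partial q$ and $+\tau q$ hold, but $+\Delta q$ does not. Hence $+\tau\subseteq+\Delta$ iff there is no tiling. ∎

The same upper bound applies to any Boolean combination of conclusions about $q$ and ${\sim}q$. In particular, for these logics we can decide inclusions between negative tags, and whether a tag is consistent.

**Theorem 5** *The inclusion problem is undecidable*

1. *for logics of width three, under Kunen's semantics and under the well-founded semantics;*
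2. *for logics of width one, under the sceptical stable semantics.*

*Proof.* (1) Let $\psi$ be a sentence in the variables $x,y,z$, with unary predicates and a binary predicate $E$. Rewrite $E(x,x)$ as $\exists y\,(y=x\wedge E(x,y))$, and likewise for the other variables. To form $\psi^\circ$, relativize the quantifiers to $\pi_1[\cdot]$, add the conjunct $\exists x\,\pi_1[x]$, and use $\pi_5,\pi_6,\dots$ for the unary predicates. Then replace $E(x,y)$ by
$$\exists z\,\big(\pi_3[z]\wedge x>z\wedge\exists x\,(\pi_2[x]\wedge x>z\wedge\exists z\,(\pi_4[z]\wedge x>z\wedge y>z))\big),$$
permuting the variables for the other occurrences of $E$. Define $\tau$ by (1). A counterexample to $+\tau\subseteq+\Delta$ again yields a finite model of $\psi$.

Conversely, take a finite model. For each element $a$, take a defeasible rule $r_a$ for $q$, marked with 1 and the predicates of $a$. For each $(a,b)\in E$, take a new defeasible rule $t$ for $q$ marked $\{2\}$, and new defeasible rules $s,u$ for $\neg q$ marked $\{3\}$ and $\{4\}$. Put $r_a>s$, $t>s$, $t>u$ and $r_b>u$. This relation is acyclic, and the displayed formula defines $E$. Every rule for $\neg q$ is defeated. So $+\tau q$ holds and $+\Delta q$ does not.

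(2) As with frame conditions in modal logic, we use an arbitrary set of literals to test the shape of the theory. Give $g$ the condition $\neg\neg g(q)$, and give $\bar g$ the condition $\neg g(q)$. For a tag $\alpha$, let $H\alpha$ be a tag with condition $\exists x\,(\mathit{for}(x)\wedge\mathit{strict}(x)\wedge\alpha[x])$. Define $V\alpha$ in the same way with defeasible rules in place of strict ones. For each tile $i\ge1$, let $c_i$ have the condition $\exists x\,(\mathit{for}(x)\wedge\mathit{defeater}(x)\wedge\pi_i[x])$. The condition of the tag $\mathit{bad}$ is the disjunction of the following.

- (a) There is no strict rule for $q$, or no defeasible rule for $q$, or the number of $i$ with $c_i(q)$ is not one.
- (b) For some supportive rule $x$ for $q$, $g[x]$ and $\bar g[x]$ are both true or both false.
- (c) $HVg(q)\wedge VH\bar g(q)$.
- (d) $c_i(q)\wedge Hc_j(q)$ for a horizontally mismatched pair $i,j$, or $c_i(q)\wedge Vc_j(q)$ for a vertically mismatched pair.
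- (e) $H\mathit{bad}(q)\vee V\mathit{bad}(q)$.

Let $\tau$ have the condition $\neg\mathit{bad}(q)$, and let $\bot$ have an unsatisfiable condition. There is exactly one stable model for each choice of the set on which $g$ holds, and in it $\mathit{bad}$ is the least solution of its condition. So $+\bot q$ never holds. We show that $+\tau\subseteq+\bot$ fails iff some finite torus can be tiled.

Given a tiled torus, take its cells as atoms. Give each cell a strict rule from its right neighbour, a defeasible rule from its upper neighbour, and a defeater marked with its tile. No cell satisfies (a)–(d) for any choice of $g$. Hence no cell is bad in any stable model, and $+\tau$ holds of every cell.

Conversely, suppose that $Q=\{q:+\tau q\}$ is nonempty in some theory, and let $q\in Q$. Since (b) fails for every choice of $g$, each supportive rule for $q$ has exactly one antecedent. By (e), that antecedent is in $Q$. By (a), we can choose such antecedents $\xi(q)$ for a strict rule and $\eta(q)$ for a defeasible rule. Let $g$ hold only of $\eta(\xi(q))$. The failure of (c) then gives $\xi(\eta(q))=\eta(\xi(q))$.

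Fix $q\in Q$ and place at $(i,j)$ the tile of $\xi^i\eta^j(q)$. By (d), this tiles the quadrant. As $Q$ is finite, the powers of $\xi$ and of $\eta$ are eventually periodic, so we obtain a tiled torus. ∎

## New Defeasible Logics

For standard logics the search for a counterexample can be replaced by inspection. Two standard logics with the same semantics can be merged without changing any values, so it suffices to compare tags within one logic.

### Tags as Words

The *word* of a standard tag lists its kind, the kind of its opponent, the kind of that tag's opponent, and so on. It ends if it reaches $\Delta$ or $\mathsf U$, and otherwise it is eventually periodic. Every word of either form belongs to some standard tag. The tags in the chain of (Antoniou et al. 2000) have these words.

| Tag | $\Delta$ | $\partial_{a,ntd}$ | $\partial_a$ | $\partial$ | $\Sigma$ |
|---|---|---|---|---|---|
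| Word | $\Delta$ | $(\mathsf{IS})^\omega$ | $(\mathsf{TS})^\omega$ | $\mathsf T^\omega$ | $\mathsf{ST}^\omega$ |

The other four tags of (Governatori and Maher 2017) have the words $\mathsf I^\omega$, $\mathsf{SI}^\omega$, $(\mathsf{ST})^\omega$ and $(\mathsf{SI})^\omega$.

Order the kinds by
$$\Delta<\mathsf I<\mathsf T<\mathsf S<\mathsf U .$$
To explain this order, let $P$ be a set of rules for $q$ and $A$ a set of rules for ${\sim}q$. Define

- $\mathsf I(P,A)$: some $r\in P$ is superior to every $s\in A$;
- $\mathsf T(P,A)$: $P\ne\emptyset$, and every $s\in A$ is inferior to some $r\in P$;
- $\mathsf S(P,A)$: some $r\in P$ is inferior to no $s\in A$;
- $\mathsf U(P,A)$: $P\ne\emptyset$.

**Lemma 6** *Let $\mathsf I\le X\le Y$, $P\subseteq P'$ and $A'\subseteq A$. Then $X(P,A)$ implies $Y(P',A')$.*

*Proof.* Only the implication from $\mathsf T(P,A)$ to $\mathsf S(P,A)$ needs an argument. Choose $r$ maximal in $P$ under the transitive closure of $>$. If $s>r$ for some $s\in A$, then $t>s>r$ for some $t\in P$, a contradiction. ∎

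### Relationships

Let $\tau$ and $\tau'$ have words $w_0w_1\cdots$ and $w'_0w'_1\cdots$. At each position $k$ where both words have a letter, the $k$th *comparison* is $(w_k,w'_k)$ if $k$ is even and $(w'_k,w_k)$ if $k$ is odd. Write $\tau\preceq\tau'$ if every comparison $(X,Y)$ has $X\le Y$. This reversal by parity is familiar from the subtyping of recursive function types (Kozen, Palsberg and Schwartzbach 1995).

**Theorem 7** *Let $\tau,\tau'$ be tags of a standard logic with $m$ tags.*

1. *Under Kunen's semantics, $+\tau\subseteq+\tau'$ iff $-\tau'\subseteq-\tau$ iff $\tau\preceq\tau'$.*
2. *Under the well-founded semantics, $+\tau\subseteq+\tau'$ iff $\tau\preceq\tau'$ and no comparison at an odd position is $(\mathsf T,\mathsf S)$.*
3. *Under the well-founded semantics, $-\tau'\subseteq-\tau$ iff $\tau\preceq\tau'$ and no comparison at an even position is $(\mathsf T,\mathsf S)$.*

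*Each criterion can be tested in $O(m^2)$ steps. When it fails there is a counterexample of size $O(m^2)$.*

*Proof.* Let $\tau_k,\tau'_k$ be the tags reached by taking the opponent $k$ times. The triple $(\tau_k,\tau'_k,k\bmod2)$ determines the next such triple, so only positions $k<2m^2$ need inspection. The size bound will follow from the constructions below.

*Necessity.* Consider the following theories.

- $D_{\mathsf I}$ has the single rule $\Rightarrow p$.
- $D_{\mathsf T}$ has $r_1,r_2:\ \Rightarrow p$ and $s_1,s_2:\ \Rightarrow\neg p$, with $r_1>s_1$ and $r_2>s_2$.
- $D_{\mathsf S}$ has $\Rightarrow p$ and $\Rightarrow\neg p$, with no priorities.
- $D_{\mathsf U}$ has $r:\ \Rightarrow p$ and $s:\ \Rightarrow\neg p$, with $s>r$.

In $D_X$, under either semantics, $p$ has value 1 for tags of kind at least $X$ and value 0 for the rest.

To *invert* a literal $p$, add a new atom $p^*$ with rules $r:\ \Rightarrow p^*$ and $s:p\Rightarrow\neg p^*$, where $s>r$. For any tag $\alpha$ with opponent $\rho$ we have $M(\alpha,p^*)=1-M(\rho,p)$.

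Suppose that the $k$th comparison is $(X,Y)$ with $X>Y$. Start from $D_X$ and invert $k$ times in succession. For either parity of $k$, the last literal has value 1 for $\tau$ and 0 for $\tau'$. This refutes both inclusions under both semantics.

For the additional conditions in (2) and (3), let $D_\circ$ be
$$r:\ \Rightarrow p,\qquad s:\ \Rightarrow\neg p,\qquad t:p\Rightarrow p,\qquad t>s,\quad s>r.$$
For a tag of kind $\mathsf S$, the rule $r$ is beaten and $t$ gives only a positive loop. So $p$ has well-founded value 0. For a tag $\alpha$ of kind $\mathsf T$,
$$\Psi(N)(\alpha,p)=\min\big(1-N(\Delta,\neg p),\,N(\alpha,p)\big),$$
so the value stays at $\frac12$.

If the $k$th comparison is $(\mathsf T,\mathsf S)$, start from $D_\circ$ and invert $k$ times. For odd $k$ the values for $\tau,\tau'$ are $1,\frac12$, which refutes $+\tau\subseteq+\tau'$. For even $k$ they are $\frac12,0$, which refutes $-\tau'\subseteq-\tau$.

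*Sufficiency.* Fix the semantics, and write $\preceq_+$ and $\preceq_-$ for its criteria for positive and negative inclusion. If $\tau,\tau'$ have opponents $\rho,\rho'$, then $\tau\preceq_+\tau'$ implies $\rho'\preceq_-\rho$, and $\tau\preceq_-\tau'$ implies $\rho'\preceq_+\rho$.

Fix a theory, its model $M$ and a certificate $h$. We prove two statements by induction on $k$, for all pairs of tags at once.

- **(P)** If $\tau\preceq_+\tau'$, $M(\tau,q)=1$ and $h(\tau,q)=k$, then $M(\tau',q)=1$.
- **(N)** If $\tau\preceq_-\tau'$, $M(\tau',q)=0$ and $h(\tau',q)=k$, then $M(\tau,q)=0$.

Let $X\le Y$ be the kinds of $\tau,\tau'$. Since $M(\Delta,q)\le M(\alpha,q)$ for every tag $\alpha$, we may assume $X\ne\Delta$. If $Y=\mathsf U$, take $A'$ below to be empty, and if $X=\mathsf U$, take $A$ to be empty too. When $Y\neq\mathsf U$, both opponents exist. Sets named $P$ consist of supportive rules for $q$, and sets named $A$ consist of rules for ${\sim}q$.

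For (P), we may assume $M(\Delta,q)\ne1$. Put $e=(\tau,q)$ and
$$\begin{aligned}
P&=\{x:\tau[x]=1\text{ in }M_{<e}\},& A&=\{y:\rho[y]>0\text{ in }M_{<e}\},\\
P'&=\{x:\tau'[x]=1\text{ in }M\},& A'&=\{y:\rho'[y]>0\text{ in }M\}.
\end{aligned}$$
The certificate gives $X(P,A)$, and also $M(\Delta,{\sim}q)=0$ if $X\le\mathsf T$. At smaller ranks, (P) gives $P\subseteq P'$ and (N) gives $A'\subseteq A$. Lemma 6 yields $Y(P',A')$. If $Y\le\mathsf T$ then $X\le\mathsf T$, so the conjunct $\neg\Delta({\sim}q)$ is true when it is needed. Hence $M(\tau',q)=\Phi(M,M)(\tau',q)=1$.

For (N), first take the well-founded semantics. Let $Z$ be the set of literals $q$ with $M(\tau',q)=0$ and $h(\tau',q)=k$. Let $J$ be $M$ with $(\tau,q)$ set to 0 for every $q\in Z$. It suffices to show that $\Phi(J,M)(\tau,q)=0$ for $q\in Z$, since then $\Phi(J,M)\le J$ and hence $M\le J$.

Suppose instead that this value is positive for some $q\in Z$. Put $e=(\tau',q)$ and
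$$\begin{aligned}
P_0&=\{x:\tau[x]>0\text{ in }J\},& P'_0&=\{x:\tau'[x]>0\text{ in }M_{\le e}\},\\
P&=\{x:\tau[x]>0\text{ in }M\},& P'&=\{x:\tau'[x]>0\text{ in }M_{<e}\},\\
A&=\{y:\rho[y]=1\text{ in }M\},& A'&=\{y:\rho'[y]=1\text{ in }M_{<e}\}.
\end{aligned}$$
By induction, $P\subseteq P'$ and $A'\subseteq A$. By induction and the definition of $J$, $P_0\subseteq P'_0\subseteq P'$. Since $M(\Delta,q)=0$, it is the second disjunct of the condition of $\tau$ that is positive. So $X(P_0,A)$ holds if $X\ne\mathsf T$, while $P_0\ne\emptyset$ and $\mathsf T(P,A)$ hold if $X=\mathsf T$.

If $X=\mathsf T$, the criterion forces $Y\in\{\mathsf T,\mathsf U\}$. In every case Lemma 6 now gives $Y(P'_0,A')$ if $Y\ne\mathsf T$, and gives $P'_0\ne\emptyset$ and $\mathsf T(P',A')$ if $Y=\mathsf T$. If $Y\le\mathsf T$, then $X\le\mathsf T$, so $\Delta({\sim}q)$ is less than 1 in $M$ and hence in $M_{<e}$. It follows that $\Phi(M_{\le e},M_{<e})(e)>0$, contrary to the certificate.

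Under Kunen's semantics, use the same argument with $J=M$ and with $M_{<e}$ in place of $M_{\le e}$. Now $P_0=P$ and $P'_0=P'$, so Lemma 6 also covers $(X,Y)=(\mathsf T,\mathsf S)$. We obtain $M(\tau,q)=\Phi(M,M)(\tau,q)=0$. ∎

Inclusions relate only two tags at a time. One might expect further laws, stating for instance that two tags together imply a third. Under Kunen's semantics, every such law about a single literal follows from the inclusions.

**Corollary 8** *Take a standard logic with Kunen's semantics, and a map $f$ from its tags to $\{0,\frac12,1\}$. There are a theory and a literal $q$ with $M(\tau,q)=f(\tau)$ for all $\tau$ iff $\tau\preceq\tau'$ always implies $f(\tau)\le f(\tau')$.*

*Proof.* Necessity is Theorem 7(1). For the converse, the constants $0,\frac12,1$ are realized by an atom without rules, by $p\to p$, and by a fact. Realizable maps are closed under minimum and maximum: take disjoint theories with the literals $a$ and $b$, and add for a new atom $q$ either $a,b\to q$, or both $a\to q$ and $b\to q$.

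When $\tau\not\preceq\tau'$, the proof of Theorem 7 realizes a map $g_{\tau,\tau'}$ with value 1 at $\tau$ and 0 at $\tau'$. The indicator of an upward closed set $W$ is $\max_{\tau\in W}\min_{\tau'\notin W}g_{\tau,\tau'}$, so it is realizable. Finally,
$$f=\max\big(1_{\{f=1\}},\ \min(\tfrac12,1_{\{f>0\}})\big).\qquad∎$$

We can also describe what lies inside the original chain. Let $\mathcal B$ be the Boolean algebra of eventually periodic subsets of $\mathbb N$.

**Corollary 9** *Under Kunen's semantics, order the standard tags by inclusion and identify equivalent tags. Counting the endpoints,*

1. *the interval from $\Delta$ to $\partial_{a,ntd}$ is a chain of type $\omega+1$;*
2. *the intervals from $\partial_{a,ntd}$ to $\partial_a$ and from $\partial_a$ to $\partial$ are both isomorphic to $\mathcal B$, and each contains a copy of every countable partial order;*
3. *the interval from $\partial$ to $\Sigma$ has two elements.*

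*Proof.* By Theorem 7, two tags are equivalent iff they have the same word. A word below $(\mathsf{IS})^\omega$ has letters at most $\mathsf I$ at even positions and at least $\mathsf S$ at odd positions. These words form the chain
$$\Delta\prec\mathsf{IU}\prec\mathsf{IS}\Delta\prec\mathsf{ISIU}\prec\cdots\prec(\mathsf{IS})^\omega .$$
Between $(\mathsf{IS})^\omega$ and $(\mathsf{TS})^\omega$, the odd letters are $\mathsf S$ and each even letter is $\mathsf I$ or $\mathsf T$. Between $(\mathsf{TS})^\omega$ and $\mathsf T^\omega$, the even letters are $\mathsf T$ and each odd letter is $\mathsf S$ or $\mathsf T$. In both cases the set of free positions that carry $\mathsf T$ gives an isomorphism with $\mathcal B$. The periodic sets form a countable atomless subalgebra of $\mathcal B$. Every countable Boolean algebra embeds in such an algebra, and every countable partial order embeds in the algebra generated by its principal down-sets. Lastly, $\mathsf T^\omega$ and $\mathsf{ST}^\omega$ differ at one position, by adjacent kinds. ∎

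All the tags in (1) and (2) are consistent, because they are included in $\partial$, which is consistent (Billington 1993).

The additional conditions for the well-founded semantics already affect the original chain. The comparison of $\partial_a$ with $\partial$ at position 1 is $(\mathsf T,\mathsf S)$, and the proof of Theorem 7 produces the following theory.

**Example 1**
$$r:\ \Rightarrow p\qquad s:\ \Rightarrow\neg p\qquad t:p\Rightarrow p\qquad u:\ \Rightarrow q\qquad v:p\Rightarrow\neg q$$
with $t>s$, $s>r$ and $v>u$. Under the well-founded semantics $p$ is unsupported, so $+\partial_a q$ holds. But $\partial$ leaves $p$ undecided, and therefore $q$ as well.

Under this semantics, then, $+\partial_a\not\subseteq+\partial$, although $-\partial\subseteq-\partial_a$ by Theorem 7(3). So the duality between positive and negative inclusions stated in Proposition 3 of (Antoniou et al. 2000) does not hold for every form of failure.

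These results differ from the closest earlier work in the following ways.

- On ordinary theories, the inclusions of (Antoniou et al. 2000; Billington et al. 2010; Governatori and Maher 2017), and the known non-inclusions among those tags, are instances of Theorem 7(1). Those papers already use simultaneous induction on positive and negative conclusions, and separating theories like $D_X$. The last of them also treats annotated theories, which we do not.
- Maher (2014) compares the inference strength of particular logics, including well-founded ones. We claim no priority for individual comparisons among previously named logics. The contribution here is the exact criterion for all standard tags, and the decision procedure for width two.
- Relative expressiveness (Maher 2012) allows a theory to be translated when the logic changes. Inclusion keeps the theory fixed.

## Conclusion

Over finite propositional theories, inclusion is decidable for all logics with two rule variables under Kunen's or the well-founded semantics, and we have determined its complexity. A third variable makes it undecidable, and so does the sceptical stable semantics. For standard tags under the first two semantics, a designer need only write down two words and compare their letters. Theories with infinitely many ground instances are not covered by these results.
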